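# Counting the Clusters of Random $K$-SAT on Both Sides of the Stability Threshold, at Large $K$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The survey propagation equations for random $K$-SAT acquire a non-trivial solution at a density $\alpha_d$. This solution is meant to count the constrained clusters of satisfying assignments, but below a larger density $\alpha_s$ it is unstable to bug proliferation. We count these clusters rigorously, for large $K$, in the window $\alpha=(2^K/K)(\ln K+\ln\ln K+c+o(1))$, which contains both $\alpha_d$ ($c=1-\ln2$) and $\alpha_s$ ($c=1/2$). Clusters are defined by steps of super-polylogarithmic and sublinear size, and are called constrained when a positive fraction of the variables is frozen. For $c>0$ we find the growth rate of their number up to $o(1/(K\ln K))$. To this order survey propagation is correct above $\alpha_s$ and gives too few clusters below it. For $0<c<1/2$ the rate follows a different explicit formula, produced by marginally stable clusters. It has a fourth order transition at $\alpha_s$ and no singularity at $\alpha_d$. For $c\le0$ we find a third formula, valid up to $o(1/K)$.

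*Key words:* Satisfiability; Clustering; Complexity; Survey Propagation; Bug Proliferation; Marginal Stability

## 1 Introduction

An instance of random $K$-SAT consists of $\alpha N$ clauses on $N$ Boolean variables, each clause being the disjunction of $K$ random literals. Join two solutions when they differ in at most $d$ variables. The connected components are the *$d$-clusters*, and a variable which is constant on a cluster is *frozen* in it. The cavity theory of the problem [1,2] is built on the *complexity* $\Sigma$, the exponential growth rate of the number of clusters with frozen variables. It computes $\Sigma$ by survey propagation (SP).

Mertens, Mézard and Zecchina [2] extracted three thresholds from this computation. A non-trivial SP solution appears at $\alpha_d$. It becomes stable to bug proliferation, in the sense of [3], at $\alpha_s$. Its complexity vanishes at $\alpha_c$. They left the region around $\alpha_d$ to higher levels of replica symmetry breaking.

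The meaning of $\alpha_c$ is now settled: it is the satisfiability threshold, by Ding, Sly and Sun [4] for large $K$ and by Achlioptas and Vorobyev [5] for all $K\ge3$. Estimates on the number of clusters, or of the covers which encode them, are available close to $\alpha_c$ [4,6,7]. At lower densities, rigorous work on freezing has mostly dealt with a typical solution [8,9,10]. In particular Wang, Yin, Yu and Zhang [10] show that almost all solutions lie in one unfrozen cluster up to $(2^K/K)(\ln K+\ln\ln K+0.871\ldots)$. This exceeds $\alpha_s$, so the clusters which matter here consist of atypical solutions. The closest study of atypical frozen solutions is the cavity calculation of [11] for hypergraph bicoloring. We know of no earlier formula, even heuristic, for the number of clusters in the unstable region.

Here we obtain this number for large $K$. Write

$$\alpha=\frac{2^K}{K}\,\lambda,\qquad c=\lambda-\ln(K\lambda),\qquad \omega=\frac1{K\lambda},\tag{1}$$

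with $\lambda>1$ and $c$ fixed, so that $\lambda=\ln K+\ln\ln K+c+o(1)$. Equations (73) and (86) of [2] put $\alpha_d$ at $c=1-\ln2$ and $\alpha_s$ at $c=1/2$. We take any $d=d(N)$ such that

$$\ln d/\ln\ln N\to\infty,\qquad d=o(N),\tag{2}$$

and call a $d$-cluster *constrained* if it has at least $\theta N$ frozen variables, for an arbitrary fixed $\theta\in(0,1/2]$. In [2] one frozen variable suffices. Our lower bounds hold for that definition too, but our upper bounds use $\theta>0$.

Table 1 gives the result. For $c\ge1-\ln 2$ we denote by $y_c$ the smallest root of $2y=e^{y-c}$.

| Range | $\Sigma-(\ln2-\lambda/K)$ | Error |
|---|---|---|
| $c\ge1/2$ | $\omega\,(y_c^2/2-y_c)$ | $o(\omega)$ |
| $0<c\le1/2$ | $\omega\,(c^2/2+c-1-c\ln 2c)$ | $o(\omega)$ |
| $c\le0$ | $-(e^{-c}-1+c-c^2/2)/K$ | $o(1/K)$ |

Table 1. The complexity at large $K$. The first line is the SP value. It continues down to $c=1-\ln 2$, but is strictly smaller than the second line when $c<1/2$.

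The mechanism is as follows. A bug either removes a warning or creates one. On the SP solution both kinds have the same branching number. In general the two numbers differ, and the complexity for $c>0$ is a maximum under the constraint that neither exceeds one. At $\alpha_s$ the maximum reaches the boundary.

Sect. 2 fixes notation. Sect. 3 proves that every constrained cluster, however atypical, is described by a pattern which is stable to both kinds of bug. Sect. 4 proves that a wide class of weighted counts of solutions stay close to their expectations. Sect. 5 uses this to construct clusters, and Sect. 6 gives the matching upper bounds. The results are collected as two theorems in Sect. 7. Two computations are deferred to appendices.

## 2 Background

### 2.1 Conventions

Our formula $\Phi$ has a Poisson($\alpha N$) number of clauses, each an ordered list of $K$ independent uniform literals. Literals in a clause are counted with multiplicity. "With high probability" (w.h.p.) means with probability $1-o(N^{-1/2})$ as $N\to\infty$. The usual model, with $\lfloor\alpha N\rfloor$ clauses on distinct variables, is obtained by conditioning on an event of probability of order $N^{-1/2}$. All our w.h.p. statements therefore hold there as well.

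The symbols $o(N)$, $o_N(1)$ and $O_K(\cdot)$ refer to $N\to\infty$ at fixed $K$. Unless stated otherwise, other asymptotic symbols refer to $K\to\infty$, taken afterwards. Let $\mathcal N$ be the number of constrained clusters. We write $\Sigma\le A+o(B)$ if, for each $\eta>0$ and all large $K$, w.h.p. $N^{-1}\ln\mathcal N\le A+\eta B$. Lower bounds and equalities are read in the same way. $H$ is the binary entropy in nats, and

$$\beta=\sqrt K,\qquad k_0=\lceil N/K^5\rceil .$$

### 2.2 Patterns

A *pattern* is a point $x\in\{0,1,*\}^N$. We write $S$ for its set of stars, and put

$$|S|=zN,\qquad N'=N-|S|,\qquad y=z/\omega,\qquad \mu=\lambda(1-z)^{K-1}.$$

Two kinds of clause matter. Clauses of different kinds or lengths are independent.

- A clause *supports* $v$ if it has no star and exactly one true literal, which is on $v$. The variables of its false literals are its *targets*. Each $v\notin S$ has an independent Poisson($\mu$) number of supporting clauses, whose targets are independent and uniform outside $S$.
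- A clause is *residual of length $k$* if $k$ of its literals are starred and the others are false. We regard it as a $k$-clause on $S$. The mean number of such clauses is $\nu_kN$, where $\nu_k=\frac\lambda K\binom Kk(2z)^k(1-z)^{K-k}$.

A given pair of distinct starred literals forms a residual clause a Poisson number of times, with mean $p=\lambda(K-1)(1-z)^{K-2}/N$. For bounded $y$,

$$\mu=\lambda-y+O(1/\lambda),\qquad 2p|S|=2y+o(1),\qquad \sum_{k\ge3}k\nu_k=O(\omega/\lambda).\tag{3}$$

The *bug graph* has the singly supported variables as vertices, with an arc from $v$ to each vertex which is a target of the clause supporting $v$. The *implication graph* of a set of 2-clauses has arcs $\bar\ell\to\ell'$ and $\bar\ell'\to\ell$ for each clause $\ell\vee\ell'$. The removal of a warning travels along the first graph, and the creation of one along the second. Since $e^{-\lambda}=\omega e^{-c}$, their mean out-degrees tend to $e^{y-c}$ and $2y$.

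A set $D$ of unstarred variables is *closed* if every clause supporting a variable of $D$ has a target in $D$. Unions of closed sets are closed. For any solution $\sigma$, the unstarred variables at which $\sigma$ differs from $x$ form a closed set.

**Lemma 1.** *Suppose that a solution $\sigma$ extends $x$, and that $x$ has no closed set with size in $[k_0,2k_0]$. Then fewer than $k_0$ unstarred variables are unfrozen in the cluster of $\sigma$.*

*Proof.* For large $N$ we have $d\le k_0$. Along a path of solutions from $\sigma$, the set of disagreements with $x$ cannot jump the gap, so its size stays below $k_0$. For the same reason, the union of two closed sets of size below $k_0$ has size below $k_0$. Hence so has the union of all of them. ∎

We shall twice use a standard *exposure principle* (compare [12]). Let some targets be independent and uniform in a finite set. List the elements of the set one at a time, each choice depending only on which targets equal each of the elements already listed. Then the positions of the targets in the list are independent and uniform. Indeed, at every step the targets not yet met are independent and uniform on the unlisted elements.

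### 2.3 Complexity

A *cover* is a pattern with no residual clause of length 0 or 1, in which every unstarred variable is supported [13]. The expected number of covers with $zN$ stars is $e^{N\mathcal A(z)+o(N)}$, where

$$\mathcal A(z)=H(z)+(1-z)\ln2-\nu_0-\nu_1+(1-z)\ln(1-e^{-\mu}).$$

For bounded $y$ we have, up to $o(\omega)$,

$$H(z)=\omega y(\lambda-c+1-\ln y),\qquad \nu_0=\lambda/K-\omega(\lambda y-y^2/2),$$
$$\nu_1=2\omega y(\lambda-y),\qquad \ln(1-e^{-\mu})=-\omega e^{y-c}.$$

The terms proportional to $\omega\lambda y$ cancel, and

$$\mathcal A(z)=\ln2-\frac\lambda K+\omega\big(\varphi_c(y)+o(1)\big),\qquad \varphi_c(y)=y-y\ln2y-cy+\tfrac32y^2-e^{y-c}.\tag{4}$$

For $c>1-\ln2$, Appendix B constructs the solution of the SP equations on the attracting branch studied in Sects. 6.3–6.4 of [2]. Its complexity is (4) at $y=y_c$, where

$$\varphi_c(y_c)=y_c^2/2-y_c=:\psi_{\rm SP}(c).\tag{5}$$

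Both branching numbers equal $2y_c$ there, and $2y_c<1$ exactly when $c>1/2$.

## 3 Stability analysis

### 3.1 From clusters to stable patterns

Regard a solution $\sigma$ as a pattern without stars. Flipping a closed set keeps the supporting clauses satisfied, but it may violate a clause with several true literals. We first show that this obstruction is confined to a small set, simultaneously for all solutions. Put $r=\min(d,N^{1/3})$.

**Lemma 2.** *W.h.p., for every solution $\sigma$ there is a set $B$ of at most $8N/\ln N$ variables with the following property. No closed set of $\sigma$ which has size at most $r$ and avoids $B$ contains a variable frozen in the cluster of $\sigma$.*

*Proof.* Fix an assignment $\sigma$ and a set $F$ of variables, and reveal the supporting clauses of $\sigma$. Call an ordered pair $(u,v)$ *occupied* if some clause has its first two true literals on $u$ and $v$. Pairs are occupied independently of each other and of the supporting clauses, each with probability at most $\alpha K^2/N$.

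Start from $B=\emptyset$. While some closed set $R$ of size at most $r$ meets $F$ and avoids $B$, choose the first one in a fixed order. Inspect the pairs of $R\times R$ until an occupied one is found, and add its first variable to $B$. If none is occupied, abort.

The occupied pairs found earlier are not in $R\times R$. So, given the past, a round finds an occupied pair with probability at most $\alpha K^2r^2/N\le N^{-1/4}$. The probability that $|B|$ reaches $8N/\ln N$ is thus at most $e^{-2N}$. This survives a union bound over the $4^N$ choices of $(\sigma,F)$.

Now let $\sigma$ be a solution and $F$ the frozen set of its cluster. The procedure cannot abort. If it did, flipping $R$ would give a solution within distance $d$ of $\sigma$ which changes a variable of $F$. It therefore ends with the required set $B$. ∎

Next we run the whitening process of [13,14], modified so that it also removes cycles of the bug graph. We need Seymour's theorem [15]: if every fractional packing of directed cycles of a digraph, with unit vertex capacities, has value at most $k$, then $O(k\ln k\ln\ln k)$ vertices meet all directed cycles. In particular, a digraph on at most $N$ vertices with no directed cycle of length at most $\ln^2N$ can be made acyclic by deleting $o(N)$ vertices.

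**Proposition 3.** *W.h.p., every solution $\sigma$ in a constrained cluster admits sets $S$ and $E$, with $|S|\le(1-\theta)N$ and $|E|=o(N)$ uniformly in $\sigma$, such that the pattern $x$ obtained by starring $S$ has these properties:*

1. *There is no residual clause of length 0 or 1.*
2. *Every variable outside $S\cup E$ is supported.*
3. *The bug graph with $E$ deleted is acyclic.*
4. *The residual 2-clauses avoiding $E$ have an acyclic implication graph.*

*Proof.* W.h.p. every variable is in at most $\ln N$ clauses. The expected number of cycles of the factor graph through $j$ variables is at most $(K^2\alpha)^j$. So w.h.p. at most $N^{2/3}$ cycles pass through $\ln\ln N$ or fewer variables.

Take $B$ from Lemma 2 and put $S_0=\emptyset$. Given $S_t$, let $x_t$ be $\sigma$ with $S_t$ starred. Form $S_{t+1}$ by adding to $S_t$:

- all variables outside $B$ which are unsupported in $x_t$;
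- a maximal family of disjoint directed cycles of the bug graph of $x_t$ which avoid $B$ and have length at most $\ln^2N$.

We claim that each variable of $S_t$ lies in a closed set of $\sigma$ which is contained in $S_t$ and has size at most $(2\ln^3N)^t$. Consider a variable or a cycle added to $S_t$. A clause which supports one of its members in $\sigma$ has a target either on that cycle or in $S_t$. In the second case, adjoin the closed set of that target. The union is closed, and the size bound follows by induction.

By (2) we can choose $T\to\infty$ with $(2\ln^3N)^T\le r$. Lemma 2 shows that $S_T$ contains no frozen variable, so $|S_T|\le(1-\theta)N$. Choose $t<T$ with $|S_{t+1}\setminus S_t|\le N/T$, and let $S=S_t$. Property 1 holds because $\sigma$ is a solution and $S$ is closed for $\sigma$.

Put $B$ and $S_{t+1}\setminus S_t$ into $E$. This gives property 2, and leaves no cycle of length at most $\ln^2N$ in the bug graph. By Seymour's theorem, $o(N)$ further vertices give property 3.

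Finally, add to $E$ one variable from each cycle used in building $S$. These cycles are disjoint, so there are at most $N^{2/3}+N/\ln\ln N$ of them.

To prove property 4, note that no implication leads from a literal true in $\sigma$ to a false one. By contraposition, it is enough to exclude a cycle of false literals. An arc from the false literal on $v$ to the false literal on $u$ comes from a clause which supports $v$ in $\sigma$ and has $u$ as its only target in $S$. Either $u$ was starred at an earlier step than $v$, or $v$ was starred as part of a cycle on which $u$ follows $v$. A cycle of implications is therefore one of the cycles used, and it meets $E$. ∎

**Lemma 4.** *If $(x,E)$ has properties 1 and 4, the solutions extending $x$ meet at most $2^{|E|}\prod_a k_a$ clusters. The product is over the residual clauses $a$ of length $k_a\ge3$.*

*Proof.* Prescribe the values on $E$, and one true literal in each residual clause of length at least 3. Let $\sigma\ne\sigma'$ be solutions which extend $x$ and obey the prescription. Among the literals true in $\sigma'$ and false in $\sigma$, property 4 provides one, say $\ell$, which implies no other.

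Make $\ell$ true in $\sigma$. A residual clause $\bar\ell\vee\ell'$ has $\ell'$ true in $\sigma'$, hence also in $\sigma$, so it remains satisfied. Every other clause keeps a true literal. Repeating this joins $\sigma$ to $\sigma'$ by single flips. ∎

### 3.2 The price of stability

Define

$$J(\rho)=\frac\rho2-\frac1{2\rho}-\ln\rho,\qquad h(b)=b-1-\ln b-\tfrac12\ln^2b$$

for arguments at least 1, and let both functions vanish below 1. Both are continuous, and strictly increasing above 1.

**Lemma 5.** *Fix $x$ with $z\le1-\theta$, and $E$ with $|E|=o(N)$. Put $p_1=\mu e^{-\mu}$, $p_2=1-e^{-\mu}-p_1$ and $b=(K-1)p_1/p_2$. The probability $\Pi$ of properties 2 and 3 satisfies*

$$\ln\Pi\le N'\big[\ln(1-e^{-\mu})-\Gamma\big]+o(N),\qquad \Gamma=\max\Big\{0,\ \frac{h(b)}{K-1}-\frac{b^2}{2(K-1)^2}\Big\}.$$

*Proof.* Property 2 alone gives the bound with $\Gamma=0$.

Condition on the set $V$ of singly supported variables outside $E$. Put $m=|V|$ and $\rho=(K-1)m/N'$. We claim that the bug graph on $V$ is acyclic with probability at most $e^{-mJ(\rho)}$. We may assume $\rho>1$.

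List first the unstarred variables outside $V$. Then list $V$, choosing whenever possible a variable whose targets are all listed already. For $v\in V$, let $Y_v$ be the number of entries after the last target of $v$, multiplied by $(K-1)/N'$. By the exposure principle, the $Y_v$ are independent and stochastically dominated by exponential variables of mean 1.

If the graph is acyclic, the $i$-th variable from the end has $Y_v\ge\rho i/m$. With $G(t)=\min(t,\rho-1)$ this gives

$$\sum_vG(Y_v)\ge m\int_0^1G(\rho t)\,dt=m\,\frac{\rho^2-1}{2\rho}.$$

Since $\mathbb Ee^{G(Y_v)}\le\rho$, Markov's inequality proves the claim.

Summing over $V$, and using $\binom{N'}m\le(eN'/m)^m$, we get

$$\frac{\ln\Pi}{N'}\le\ln p_2+\frac1{K-1}\max_{\rho\ge0}\rho\Big[1+\ln\frac b\rho-J(\rho)\Big]+o_N(1).$$

The maximum is attained at $\rho=b$ if $b\le1$, and at $\rho=1+\ln b$ otherwise. It equals $b-h(b)$. Finally, $\ln p_2=\ln(1-e^{-\mu})-\ln(1+t)$ with $t=b/(K-1)$, and $t-\ln(1+t)\le t^2/2$. ∎

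The same rate governs the other kind of bug. The proof is in Appendix A.

**Lemma 6.** *Include each of the $4\binom m2$ clauses on two distinct variables out of $m$ independently, with probability $1-e^{-p}$. Let $a_m$ be the probability that the implication graph is acyclic. As $p\to0$, uniformly for bounded $pm$,*

$$\ln a_m\le-mJ(2pm)+o(1/p).$$

## 4 Statistical analysis

### 4.1 Weighted solutions

For the lower bounds we need exact solutions with an exponentially unlikely structure. This section provides a general way to find them.

Fix a set $S$ of at most $N/K$ variables. A clause is *relevant* for an assignment $\sigma$ if at most one of its literals is both true and outside $S$. A *penalty* is a real function $g(\sigma,\Psi)$ of an assignment and a formula such that:

(a) $g$ is unchanged when a variable is negated in both $\sigma$ and $\Psi$;

(b) adding a relevant clause changes $g$ by at most $2\beta$, and adding any other clause does not change it;

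(c) $g\ge0$ when $\sigma$ satisfies $\Psi$.

Let $Z=\sum_{\sigma\models\Phi}e^{-g(\sigma,\Phi)}$.

**Proposition 7.** *Let $K$ be large and $\lambda\le K$. For every penalty with $\mathbb EZ\ge e^{N/2}$, with probability $1-O_K(1/N)$,*

$$\ln Z\ge\ln\mathbb EZ-0.99^KN.$$

*The probability bound is uniform in $S$ and $g$.*

We add the clauses one by one, weighting each assignment by the conditional expectation of its final weight. The danger is that one clause removes nearly all the weight. We control this by deleting a variable and reinserting its clauses in shortened form. Deletion arguments of this type were used for the satisfiability threshold by Carenini, OpenAI and Panchenko [16]. Subadditivity of entropy is combined with a cavity step in [10].

In this section $C$ stands for factors of size $e^{O(\sqrt K)}$, and $\kappa=0.49$.

### 4.2 Adding one clause

For $0\le t\le\alpha$, let $\Phi'$ be an independent formula of density $\alpha-t$, and put

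$$w_t(\sigma,\Psi)=\mathbb E\big[\mathbf 1\{\sigma\models\Psi+\Phi'\}\,e^{-g(\sigma,\Psi+\Phi')}\big]\le1 .$$

Let $\pi$ be a set of at most $3\ln N$ literals on distinct variables, which we call pinned. Let $Z_t(\Psi,\pi)$ be the sum of $w_t(\sigma,\Psi)$ over the assignments making $\pi$ true. When it is positive, the normalized weights define a Gibbs measure. Put

$$f_t(\Psi,\pi)=\max\{\ln Z_t(\Psi,\pi),\,N/4\}.$$

For a clause $a$, and a literal $\ell$ on an unpinned variable, put

$$\Delta_a=f_t(\Psi+a,\pi)-f_t(\Psi,\pi),\qquad X(\ell)=f_t(\Psi,\pi)-f_t(\Psi,\pi+\ell).$$

Then $|\Delta_a|\le N$ and $0\le X(\ell)\le N$. Write $\overline{X^k}$ for the sum of $X(\ell)^k$ over these literals, divided by $2N$.

Let $u_a=Z_t(\Psi+a,\pi)/Z_t(\Psi,\pi)$, and let $R_a$ be the Gibbs probability that $a$ is relevant. A violated clause is relevant, so (b) gives

$$|u_a-1|\le CR_a,\qquad |\Delta_a|\le2\beta+X(\ell)\tag{6}$$

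for each literal $\ell$ of $a$ on an unpinned variable. Also, $u_a$ is at least $e^{-2\beta}$ times the Gibbs probability of any literal of $a$.

Call the system *high* if $\ln Z_t>N/4$, and call a literal *hard* if its Gibbs probability is below $0.02$. In a high system every assignment has probability at most $e^{-N/4}$. Since $H(0.02)<1/8$, this has two consequences:

- By subadditivity of entropy, at most a fraction $\kappa$ of the literals are hard.
- Two independent samples agree on more than $0.98N$ variables with probability at most $e^{-N/8}$.

Now prescribe one position of $a$, and let the other $K-1$ literals be independent and uniform. Call $a$ *dangerous* if the system is high and these $K-1$ literals are all hard.

If $a$ is not dangerous, then $|\Delta_a|\le CR_a$. In a high system this holds because $u_a\ge1/C$ and $|\Delta_a|\le|\ln u_a|$. In any other system $0\le\Delta_a\le(u_a-1)_+$, or $\Delta_a=0$ if $Z_t=0$. Moreover,

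$$\mathbb E_aR_a\le K(1/2+1/K)^{K-2}\le C2^{-K}.$$

If $a$ is dangerous, we apply (6) to one of its random literals on an unpinned variable. Such a literal exists except with probability $(|\pi|/N)^{K-1}$, which is $o_N(1)N^{-2}$. The other $K-2$ random literals are all hard with probability at most $\kappa^{K-2}$. Altogether,

$$\mathbb E_a|\Delta_a|^k\le C\big(2^{-K}+\kappa^K\,\overline{X^k}\big),\qquad k=1,2.\tag{7}$$

### 4.3 A cavity recursion

Let $m_j$ be the supremum of $\mathbb EX(\ell)^2$ over $t$, $\ell$, sets $\pi$ of size at most $j$, and Poisson formulas $\Psi$ in which each clause has intensity at most its intensity in $\Phi$.

Let $v$ be the variable of $\ell$, and let $\Psi^-$ be $\Psi$ without the clauses containing $v$. By (a), $Z_t(\Psi^-,\pi+\ell)=Z_t(\Psi^-,\pi)/2$. Hence

$$X(\ell)\le\ln2+|f_t(\Psi,\pi)-f_t(\Psi^-,\pi)|+|f_t(\Psi,\pi+\ell)-f_t(\Psi^-,\pi+\ell)|.$$

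Reinsert the clauses containing $v$ as a Poisson process during one unit of time. The formula at each time belongs to the class defining $m_{j+1}$. The arrival intensity $\nu$ is dominated by $K\alpha=\lambda2^K$ times a mixture of the clause laws in (7).

Each difference above is at most a sum of $|\Delta_a|$ over the arrivals. Split this sum into a martingale and its compensator. Its second moment is then at most

$$2\,\mathbb E\int_0^1\nu(\Delta^2)\,ds+2\,\mathbb E\Big(\int_0^1\nu(|\Delta|)\,ds\Big)^2 .$$

By (7) and the Cauchy–Schwarz inequality,

$$m_j\le C+C(2\kappa)^Km_{j+1}\le C+m_{j+1}/e .$$

We iterate this $\lceil2\ln N\rceil$ times and use $m_j\le N^2$. The result is

$$m_0\le C.\tag{8}$$

### 4.4 Interpolation

From now on $\pi=\emptyset$ and $a$ is a uniform clause. Let $\Phi_t$ have density $t$. The definition of $w_t$ gives $\partial_t\ln Z_t=-N\,\mathbb E_a(u_a-1)$. Therefore $\mathbb Ef_t(\Phi_t)$ is absolutely continuous, and for almost every $t$

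$$\frac d{dt}\mathbb Ef_t(\Phi_t)=N\,\mathbb E\,\mathbb E_a\big[\Delta_a-\mathbf 1\{\text{high}\}(u_a-1)\big].$$

If the system is not high, the bracket is nonnegative. By (6) and (8), dangerous clauses contribute at least $-C\kappa^K$ to its expectation. In the remaining case the bracket is at least

$$\ln u_a-u_a+1\ge-(u_a-1)^2/u_a\ge-CR_a^2 .$$

Now $R_a^2$ is the probability that $a$ is relevant for two independent samples. In that event, at least $K-2$ of its literals are in $S$ or are false in both samples. In a high system this gives

$$\mathbb E_aR_a^2\le K^2(\kappa+1/K)^{K-2}+e^{-N/8}\le C\kappa^K .$$

We integrate from $f_0(\emptyset)=\ln\mathbb EZ$ and obtain

$$\mathbb Ef_\alpha(\Phi)\ge\ln\mathbb EZ-C\,0.98^KN.$$

The Poincaré inequality for Poisson processes [17] states that $\operatorname{Var}f_\alpha(\Phi)\le\alpha N\,\mathbb E\,\mathbb E_a\Delta_a^2$. By (7) and (8) this is $O_K(N)$. Chebyshev's inequality gives $f_\alpha(\Phi)\ge\ln\mathbb EZ-0.99^KN$ with probability $1-O_K(1/N)$. This exceeds $N/4$, so $f_\alpha(\Phi)=\ln Z$. Proposition 7 follows. ∎

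## 5 Construction of clusters

### 5.1 Subcritical patterns

Let $c>0$, and fix $0<y<\min(c,1/2)$, so that both branching numbers are below one. Fix a set $S$ of size $m=\lfloor y\omega N\rfloor$, and put $L=\lceil\ln K\rceil$.

Call a set of 2-clauses *tame* if every literal implies, through directed paths, at most $L$ literals including itself, no two of them complementary. In a tame formula, making a literal and all that it implies true violates no new clause.

For a pattern $x$ with star set $S$, consider its residual clauses of positive length, and define:

- $U$, the number of unsupported variables outside $S$;
- $V$, the least number of these clauses whose removal leaves a tame set of 2-clauses;
- $Y_\beta=\sum_{\xi\in\{0,1\}^S}e^{-\beta\,\mathrm{viol}(\xi)}$, where $\mathrm{viol}(\xi)$ counts those of these clauses violated by $\xi$.

Thus $Y_\infty$ counts the assignments of $S$ which satisfy them all. Evaluated on $\sigma$ with $S$ starred, $g=\beta U+\beta V+\ln Y_\beta$ is a penalty. Its partition function is $Z_S=\sum_xW(x)$, where

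$$W(x)=\mathbf 1\{\text{no residual clause of length }0\}\;e^{-\beta U-\beta V}\,Y_\infty/Y_\beta\le1 .$$

**Expected weight.** Explore the literals implied by a given one through the residual 2-clauses. A variable is met twice within $L$ steps with probability $o_N(1)$. Until that happens, the exploration is dominated by a branching process of mean $2pm=2y+o(1)<1$. So a given literal violates tameness with probability $O(1/L)$. These are increasing events, and Harris' inequality gives

$$\mathbb P(\text{tame})\ge(1-O(1/L))^{2m}=e^{-o(\omega)N}.$$

In a tame formula, every $\xi$ is within distance $L\,\mathrm{viol}(\xi)$ of a solution. Hence $V=0$ implies $Y_\beta\le Y_\infty(1+e^{-\beta/L})^m$. Restricting to $U=V=0$ and using (3), we get

$$\mathcal Z:=\binom Nm\mathbb EZ_S\ge e^{N(\mathcal A(z)-o(\omega))}.$$

In particular $\mathbb EZ_S\ge e^{N/2}$. By Proposition 7 and Markov's inequality, w.h.p. at least half of the sets $S$ satisfy the conclusion of the proposition. Hence

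$$\sum_SZ_S\ge\tfrac12\,\mathcal Z\,e^{-0.99^KN}.\tag{9}$$

**Bad patterns.** Call $x$ *bad* if $V>\omega NK^{-1/4}$, or if it has a closed set with size in $[k_0,2k_0]$. Since $\nu_1=O(\lambda\omega)$, the first event carries at most a fraction $\exp(-\omega N(K^{1/4}-O(\lambda)))$ of $\mathbb EW(x)$.

For the second event, tilt the law of $\Phi$ by $W(x)$. The numbers of supporting clauses remain independent, and the targets remain independent and uniform. A variable is unsupported with probability $q_0\le e^{-\beta}$. It is singly supported with probability $q_1=(b+o(1))/K$, where $b=e^{y-c}<1$. Put $k_1=Kk_0$. A supporting clause has a target in a given set of size $k\le k_1$ with probability $t_k=(1+o(1))Kk/N$.

Start from a closed set $D$ with size in $[k_0,2k_0]$. Keep adding singly supported variables which have a target in the current set. The set stays closed, and there are two cases.

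*The process stops at a size $k<k_1$.* The expected number of closed sets of size $k$ to which nothing can be added is at most

$$\binom{N'}k(q_0+q_1t_k+t_k^2)^k(1-q_1t_k)^{N'-k}\le\big(be^{1-b}+o(1)\big)^k,$$

and $be^{1-b}<1$.

*The process reaches size $k_1$.* For a fixed $D$, list $D$ first and then the added variables in order of discovery. At least $k_1-2k_0$ singly supported variables have a target among the first $k_1$ entries. By the exposure principle, the number of such variables is binomial with mean $(b+o(1))k_1$. The probability is thus $e^{-\Omega(k_1)}$, while $D$ has only $e^{O(k_0\ln K)}$ choices.

The bad patterns therefore have total expected weight at most $\mathcal Ze^{-\Omega(k_0)}$. By Markov's inequality, their weight is w.h.p. negligible compared with (9). Since $W\le1$, w.h.p. at least $e^{N(\mathcal A(z)-o(\omega))}$ patterns have $W>0$ and are not bad.

**From patterns to clusters.** Each of these patterns extends to a solution $\sigma$. By Lemma 1, fewer than $k_0$ variables outside $S$ are unfrozen in its cluster, so the cluster is constrained.

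Protect the variable of one true literal in each of the $V$ removed clauses. In a tame formula each literal is implied by at most $L$ literals. So, for all but $2LV$ variables of $S$, the false literal implies nothing on a protected variable. Such a variable can be flipped by changing at most $L\le d$ variables, and is unfrozen.

Thus $x$ differs in at most $k_0+2L\omega NK^{-1/4}$ places from the pattern which stars exactly the unfrozen variables of the cluster. Each cluster therefore arises from at most $e^{o(\omega)N}$ patterns. By (4) and the continuity of $\varphi_c$,

$$\Sigma\ge\ln2-\frac\lambda K+\omega\big(\psi(c)-o(1)\big),\qquad \psi(c):=\max_{0\le y\le\min(c,1/2)}\varphi_c(y).\tag{10}$$

### 5.2 Layered solutions

Let $c\le0$, $b=e^{-c}$ and $\rho=1-c$. The bug graph now fails to be subcritical even without stars. We take $S=\emptyset$ and impose acyclicity by hand.

Fix $0=s_0<s_1<\dots<s_R$, independent of $K$, and put $\delta_j=s_j-s_{j-1}$. Consider partitions $A=(A_0,\dots,A_R)$ of the variables with $|A_j|=\lfloor\delta_jN/K\rfloor$ for $j\ge1$. Given an assignment, call a variable *regular* in the following cases:

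- It is in $A_0$ and has at least two supporting clauses.
- It is in $A_j$ with $j\ge1$ and has exactly one. This clause has no target in $A_j\cup\dots\cup A_R$ and, if $j\ge2$, it has a target in $A_{j-1}$.

Let $U_A$ count the irregular variables. Then $g=\beta\min_AU_A$ is a penalty. At most one partition has $U_A=0$, because the index $j\ge1$ of a variable is then the number of vertices on the longest path leaving it in the bug graph. So $Z\ge Z^*$, the number of pairs $(\sigma,A)$ with $\sigma$ a solution and $U_A=0$.

**Expected weight.** A variable of $A_0$ is regular with probability $1-(b+o(1))/K$. For $A_j$ the probability is

$$(b+o(1))K^{-1}e^{-s_R}(e^{s_{j-1}}-e^{s_{j-2}}),$$

where $e^{s_{-1}}$ means $0$. Hence $N^{-1}\ln\mathbb EZ^*=\ln2-\lambda/K+(\Theta+o(1))/K$, with

$$\Theta=-b+\sum_{j=1}^R\delta_j\Big[\rho-s_R+\ln\frac{e^{s_{j-1}}-e^{s_{j-2}}}{\delta_j}\Big].$$

Choose $s_j=e^{s_{j-1}-1}$ for $j\le R_0$. This sequence increases to 1, and for these $j$ the logarithm equals 1. Continue with steps of constant length $\delta_{R_0}$ until $\rho$ is first reached. For these steps the logarithm is $s_j+O(\delta_{R_0})$. As $R_0\to\infty$,

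$$\Theta\to-b+1+\int_1^\rho s\,ds=-h(b).$$

**Bad solutions.** Call $\sigma$ *bad* if it has a closed set with size $k\in[k_0,2k_0]$. We bound $e^{-g}$ by $\sum_Ae^{-\beta U_A}$. Every variable is regular with probability at least $K^{-2}$. So the expected total of these larger weights, over all solutions, is at most $(1+K^2e^{-\beta})^N\,\mathbb EZ^*$.

Under the law tilted by $e^{-\beta U_A}$, the supporting clauses of different variables are independent. Each variable is irregular with probability at most $K^2e^{-\beta}$. Let a set $D$ of size $k$ have $n_j$ elements in $A_j$. Given that a variable is regular, all its supporting clauses have a target in $D$ with probability at most

- $(Kk/N)^2$ if it is in $A_0$;
- $C_0K(n_0+\dots+n_{j-1})/N$ if it is in $A_j$, $j\ge1$.

Here and below the constants $C_i$ depend only on the $s_j$. Put $\xi=NK^2e^{-\beta}+K^2k^2/N$, so that $\xi\le k/K$. The expected number of closed sets of size $k$ is at most

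$$\sum_{n_0+\dots+n_R=k}\ \prod_{j=0}^R\frac{\big(\xi+C_1(n_0+\dots+n_{j-1})\big)^{n_j}}{n_j!}\le e^{-k+C_2\xi}\le e^{-k/2}.$$

For the first inequality, insert the factor $e^{n_0+\dots+n_R-k}=1$, drop the constraint, and sum the exponential series in $n_R,\dots,n_0$ in turn.

So w.h.p. the bad solutions have total weight at most $e^{-k_0/4}\,\mathbb EZ^*$. By Proposition 7, there are w.h.p. at least $\frac12e^{-0.99^KN}\,\mathbb EZ^*$ other solutions. By Lemma 1, each of them lies in a constrained cluster of size at most $2^{k_0}$. Therefore

$$\Sigma\ge\ln2-\frac{\lambda+h(e^{-c})+o(1)}K .\tag{11}$$

## 6 Large $K$ analysis

### 6.1 Upper bounds

Choose a solution in each constrained cluster and apply Proposition 3. We bound expected numbers of the resulting objects and use Markov's inequality. The choices of $E$ and $|S|$ cost a factor $e^{o(N)}$.

**Many stars.** Suppose $(\ln K)/K\le z\le1-\theta$. Since $1-e^{-\mu}\le\mu$, the expected number of patterns with property 2 is at most

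$$e^{o(N)}\binom N{N'}(2\mu)^{N'}\le e^{o(N)}\big[2e\lambda(1-z)^{K-2}\big]^{N'}\le e^{o(N)}2^{-\theta N}.$$

W.h.p. this range does not occur. We may thus assume $z\le(\ln K)/K$, so that $y\le\lambda^2$.

Put $u=\lambda-\mu$. Then $u\ge\frac13\min(y,\lambda)$, and hence $y\le3u+9u^2$. In the notation of Lemma 5,

$$u\le2\ln\lambda\quad\Longrightarrow\quad b=(1+o(1))e^{u-c},\qquad \Gamma\ge h(b)/K-o(\omega).\tag{12}$$

**Counting solutions.** A crude bound comes from counting pairs $(\sigma,S)$. The assignment is a solution with probability $e^{-\lambda N/K}$. Property 1 forbids the clauses which support a variable of $S$ in $\sigma$ and have no target in $S$; this has probability $e^{-\mu zN}$. These two events are independent of each other and of properties 2 and 3. Also,

$$H(z)-\mu z\le\omega y(1-c-\ln y+u)\le\omega(e^{-c}+3u^2+9u^3).$$

By Lemma 5, the expected number of pairs has growth rate at most

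$$\ln2-\frac\lambda K+\omega\chi(u)-(1-z)\Gamma,\qquad \chi(u)=e^{-c}+3u^2+9u^3-\tfrac12e^{u-c}.\tag{13}$$

The function $\chi$ is bounded above and tends to $-\infty$.

This settles the case $c\le0$. If $u>2\ln\lambda$, then $\omega\chi(u)\le-\lambda/(4K)$. Otherwise (12) gives $(1-z)\Gamma\ge(h(e^{-c})-o(1))/K$, while $\omega\chi(u)\le o(1/K)$. In both cases (13) is at most the right side of (11).

**Counting patterns.** Let $c>0$. Choose a constant $u_0$ such that $\chi(u)<\psi(c)-1$ for $u\ge u_0$. By (13), only $u\le u_0$ needs attention, and there $y\le3u_0$.

We now count patterns, with the multiplicity given by Lemma 4. Property 1, properties 2–3, property 4 and the multiplicity depend on disjoint classes of clauses. The product in Lemma 4 has expectation

$$\exp\Big(N\sum_{k\ge3}(k-1)\nu_k\Big)=e^{o(\omega)N}.$$

By (3), (4), (12) and Lemmas 5 and 6, the growth rate is at most

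$$\ln2-\frac\lambda K+\omega\Big[\varphi_c(y)-yJ(2y)-\tfrac12\lambda\,h\big(e^{y-c}+o(1)\big)+o(1)\Big].$$

Since $\lambda\to\infty$, the term in $h$ eliminates $y\ge c+\eta$ for every fixed $\eta>0$. Thus

$$\Sigma\le\ln2-\frac\lambda K+\omega\Big(\max_{0\le y\le c}\big[\varphi_c(y)-yJ(2y)\big]+o(1)\Big).\tag{14}$$

### 6.2 The variational problem

Let $I(t)=t-1-\ln t$. Differentiation gives

$$\varphi_c'(y)=I(2y)-I(e^{y-c}),\qquad \frac d{dy}\big[yJ(2y)\big]=I(2y)\quad(y\ge1/2).$$

For $y\ge1/2$ the function in (14) has derivative $-I(e^{y-c})\le0$. Its maximum is therefore $\psi(c)$, and (14) matches (10).

On $0<y\le\min(c,1/2)$ both arguments of $I$ lie in $(0,1]$, where $I$ decreases. So $\varphi_c'$ has the sign of $e^{y-c}-2y$, that is, of $e^{-c}-2ye^{-y}$. The function $2ye^{-y}$ increases on $[0,1]$. For $c\ge1/2$ the maximum is thus at $y_c\le1/2$. For $c<1/2$ the derivative stays positive, and the maximum is at $y=c$. Hence

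$$\psi(c)=\begin{cases}y_c^2/2-y_c,& c\ge1/2,\\ c^2/2+c-1-c\ln2c,&0<c\le1/2.\end{cases}\tag{15}$$

### 6.3 The transition at $\alpha_s$

Let $1-\ln2<c<1/2$, and put $t=2y_c>1$. From $c=y_c-\ln2y_c$ we get $\psi_{\rm SP}'=y_c$, and so

$$\psi'-\psi_{\rm SP}'=c-\ln2c-y_c=-\ln(t^2-2t\ln t).$$

This is negative, because $t-1/t>2\ln t$. The two functions agree at $c=1/2$, so $\psi>\psi_{\rm SP}$ on the whole interval.

As $c\uparrow1/2$ we have $t-1\sim1-2c$ and $t^2-2t\ln t-1\sim(t-1)^3/3$. Integration gives

$$\psi(c)-\psi_{\rm SP}(c)\sim\tfrac23\big(\tfrac12-c\big)^4.\tag{16}$$

## 7 Conclusions

Sects. 5 and 6, with the two appendices, prove the following statements.

**Theorem 1.** *Fix $c\in\mathbb R$ and $\eta>0$. There is $K_0$ such that the following holds for every $K\ge K_0$, at the density (1), for every $\theta\in(0,1/2]$ and every $d(N)$ satisfying (2). With probability tending to one as $N\to\infty$, the number $\mathcal N$ of $d$-clusters with at least $\theta N$ frozen variables satisfies*

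$$\Big|\frac{\ln\mathcal N}N-\ln2+\frac\lambda K-\frac{\psi(c)}{K\lambda}\Big|\le\frac\eta{K\lambda}\qquad\text{if }c>0,$$

*where $\psi$ is given by (15), and*

$$\Big|\frac{\ln\mathcal N}N-\ln2+\frac\lambda K+\frac{e^{-c}-1+c-c^2/2}K\Big|\le\frac\eta K\qquad\text{if }c\le0 .$$

**Theorem 2.** *In the same setting let $c>1-\ln2$, and let $\Sigma_{\rm SP}$ be the complexity of the SP solution of Appendix B. Then*

$$\Sigma=\Sigma_{\rm SP}+\frac{\psi(c)-\psi_{\rm SP}(c)+o(1)}{K\lambda}.$$

*The difference $\psi-\psi_{\rm SP}$ is zero for $c\ge1/2$ and strictly positive for $c<1/2$. As $c\uparrow1/2$ it vanishes to fourth order, as in (16).*

Thus, at large $K$, the bug proliferation threshold is a phase transition of the actual set of solutions. The function $\psi$ is analytic at $\alpha_d$, where nothing happens to this order.

For $0<c<1/2$ the maximum in (14) is attained only at $y=c$. So all but an exponentially small fraction of the constrained clusters are described by patterns with $(c+o(1))\omega N$ stars. At this value the branching number $e^{y-c}$ equals one, while $2y<1$. In this sense the dominant clusters are marginally stable throughout the interval.

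Three questions remain. We have not computed the complexity exactly at a fixed $K$. We have not bounded the number of clusters with only $o(N)$ frozen variables. Finally, our upper bound uses steps long enough to flip cycles of the bug graph. For $d=o(\ln N)$ few such steps exist, and we expect a larger complexity below $\alpha_s$.

## A Acyclic implication graphs

We prove Lemma 6. The method is the inclusion–exclusion used to count acyclic digraphs [18]. Related generating functions for 2-SAT are in [19].

Put $q=e^{-p}$, and call a literal *pure* if its negation occurs in no clause. The sum of $(-1)^{|P|}$ over all sets $P$ of pure literals on distinct variables is

$$\prod_v\big(1-\#\{\text{pure literals on }v\}\big).$$

For the empty formula this is $(-1)^m$. For any other acyclic formula it is zero, since the last literal of a longest path occurs while its negation does not.

A given set $P$ of $k$ literals is pure with probability $q^{3\binom k2+2k(m-k)}$. In that event the formula is acyclic exactly when its restriction to the other variables is. Therefore

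$$\sum_k\binom mk(-2)^kq^{3\binom k2+2k(m-k)}a_{m-k}=(-1)^mq^{4\binom m2}.$$

Equivalently, $Q(t)F_p(2t)=F_{2p}(t)$, where

$$Q(t)=\sum_ma_m\,q^{-2\binom m2}\frac{t^m}{m!},\qquad F_p(t)=\sum_ke^{-p\binom k2}\frac{(-t)^k}{k!}.$$

We have $F_p'(t)=-F_p(qt)$. So up to the first positive zero of $F_p$, the function $\phi=-F_p'/F_p$ satisfies

$$\phi(t)=\exp\int_{qt}^t\phi(s)\,ds\ge1.\tag{17}$$

For $0<\tau<1/e$, let $T=T(\tau)<1$ solve $Te^{-T}=\tau$. On $[0,\tau/p]$ the function $\phi$ cannot reach $e^T$: at the first such point, (17) would give $\phi<\exp(\tau e^T)=e^T$. In particular $F_p$ has no zero there.

Conversely, put $R_0=1$ and $R_{j+1}(\tau)=e^{\tau R_j(\tau)}$. By induction, (17) gives $\phi(\tau/p)\ge R_j(\tau)-o(1)$ as $p\to0$, locally uniformly in $\tau$. Since $R_j\uparrow e^T$, we get $\phi(\tau/p)\to e^{T(\tau)}$. By bounded convergence,

$$-p\ln F_p(\tau/p)\to\int_0^\tau e^{T(s)}\,ds=T-T^2/2 .$$

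The series $Q$ has nonnegative coefficients, and $F_{2p}(t)/F_p(2t)$ has no singularity on $[0,\tau/2p]$. By Pringsheim's theorem $Q$ converges at $\tau/2p$, and

$$2p\ln Q(\tau/2p)\to T-T^2/2.$$

Now use $a_m\le m!\,q^{2\binom m2}(2p/\tau)^mQ(\tau/2p)$ and Stirling's formula, and let $\tau\uparrow1/e$. This gives

$$\ln a_m\le m\ln(2pm)-pm^2+\frac1{4p}+o(1/p).$$

That is the claim for $2pm\ge1$. For $2pm<1$ the claim is trivial. ∎

## B The survey propagation value

Equations (7) and (9) of [2] ask for a law on $[0,\infty)$ which is fixed by the following map. Take independent samples $x_i,x_i'$ of the law, and put

$$\zeta_i=\frac{e^{x_i}-1}{e^{x_i}+e^{x_i'}-1},\qquad \eta=\zeta_1\cdots\zeta_{K-1},\qquad \phi=-\ln(1-\eta).$$

The image is the law of a sum of a Poisson($\gamma$) number of copies of $\phi$, where $\gamma=\lambda2^{K-1}$. The complexity, equation (18) of [2], is

$$\Sigma_{\rm SP}=\mathbb E\ln(e^{x_1}+e^{x_1'}-1)-\alpha K\,\mathbb E\phi-\alpha(K-1)\,\mathbb E\ln(1-\eta\zeta_K).$$

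Let $c>1-\ln2$, and let $\delta>0$ be small. Consider the class of laws with variance at most $(3/4)^K$ and mean $\mu=\lambda-y$, where $|y-y_c|\le\delta$. The function $\zeta_i$ is 1-Lipschitz in each argument. Hence, with $z=e^{-\mu}/(2-e^{-\mu})$,

$$2\,\mathbb E\zeta_1=1-z+O(e^{-\Omega(K)}),\qquad \mathbb E\zeta_1^2=\tfrac14+o(1).$$

We have $\phi\le x_1$ and $\phi\le\eta(1+\phi)$. So the image has variance

$$\gamma\,\mathbb E\phi^2\le\gamma\,(\mathbb E\zeta_1^2)^{K-2}\,\mathbb E(1+x_1)^2\le(3/4)^K.$$

Since $0\le\phi-\eta\le\phi^2$, its mean is

$$\lambda(1-z)^{K-1}+O(e^{-\Omega(K)})=\lambda-\tfrac12e^{y-c}+o(1).$$

The map $y\mapsto\frac12e^{y-c}$ fixes $y_c$ and has slope $y_c<1$ there. The class is therefore mapped into itself. Its quantile functions form a compact convex subset of $L^1[0,1]$, on which the map is continuous because second moments are bounded. Schauder's theorem gives a fixed point. Every fixed point in the class has $y=y_c+o(1)$, and hence $z/\omega=y_c+o(1)$.

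At such a fixed point $\alpha K\,\mathbb E\phi=2\mu$. The estimates above give, up to errors exponentially small in $K$,

$$\Sigma_{\rm SP}=\ln(2-e^{-\mu})-\mu z-\frac{\mu(1-z)}K=\mathcal A(z).$$

With (4), this proves $\Sigma_{\rm SP}=\ln2-\lambda/K+\omega(\psi_{\rm SP}(c)+o(1))$. ∎
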